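# Bounded Memory and the Order of Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how well a decision-maker with bounded memory can learn when someone else chooses the order of the evidence. We use Wilson's model: two states of the world, finitely many possible signals, none of them conclusive, a termination probability $\eta$, and a memory rule with $N$ states that is fixed in advance. In random order, the smallest error probability as $\eta\to0$ is of order $R^{-N}$, where $R>1$ measures the strength of the extreme signals. We show that in the worst order it is $R^{-(1+o(1))\sqrt{N/2}}$ as $N\to\infty$. Thus about $2M^2$ memory states are needed to do the work of $M$. The bound is attained by a rule whose attention fades gradually as its confidence grows. The lower bound also applies, even in random order, to every rule that is free of order effects. By contrast, if the person who arranges the evidence is known to favor a particular decision, then a fixed number of states gives error $O(\eta)$.

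## 1 Introduction

People who are shown the same facts in different orders often reach different conclusions. Asch (1946) found that a list of personality traits creates a different impression when it is read backwards. Hogarth and Einhorn (1992) review many experiments of this kind, some favoring early evidence and others late evidence.

Wilson (2004, 2014) showed that such effects can be optimal.[^1] Her decision-maker stores independent signals in one of $N$ memory states. His best rule moves quickly to an extreme state and then ignores almost everything, so that first impressions dominate short sequences and last impressions dominate long ones.

This explanation treats the order as an accident. But evidence is often arranged by someone with a stake in the decision, such as a lawyer or the author of a report. She may be required to disclose everything, truthfully, and still be free to choose what comes first. That freedom is worthless against a Bayesian. Our question is what it costs a decision-maker with bounded memory, once he has designed his memory to resist it.

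Two recent papers study other forms of manipulation. Liu and Miao (2026) let a biased sender decide when the signals stop, and find that protection costs exactly one memory state. Managoli and Prabhakaran (2026) let an adversary choose the distribution of each signal from a given set, and find the error exponent of Hellman and Cover (1970) for the least favorable pair of distributions. In both models the error exponent remains linear in $N$. We show that control of the order reduces it to a multiple of $\sqrt N$, and we find the multiple.

Section 2 sets out the model. Theorem 1 observes that Wilson's optimal rule can almost always be led to the wrong decision when $\eta$ is small.

Section 3 contains the main results. Theorem 2 gives the leading term of the optimal log error probability, jointly in $N$ and $\eta$. Theorem 3 exhibits a rule that attains it, even against someone who watches the memory state while presenting the evidence. Under this rule, a decision-maker who is $j$ steps from neutrality reacts to an extreme signal with probability roughly proportional to $R^{-\sqrt j}$.

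Section 4 returns to random order, and shows that eliminating order effects would at least square the memory requirement. Section 5 shows that the damage comes from uncertainty about motives: an advocate whose bias is known can be made to do the decision-maker's counting for him. Section 6 concludes, and the proofs are collected in the appendix.

[^1]: References to Wilson's theorems use the numbering of the 2004 version.

## 2 The Model

The state of the world is $S\in\{H,L\}$, and $H$ has prior probability $\pi\in(0,1)$. The number of signals $T$ is independent of $S$, with $\Pr\{T=t\}=\eta(1-\eta)^t$ for $t\ge0$. Given $S$ and $T$, the signals are independent, and each equals $k\in\{1,\dots,K\}$ with probability $\mu_k^S>0$. The likelihood ratios $\ell_k=\mu_k^H/\mu_k^L$ are nondecreasing in $k$, and

$$R\equiv\sqrt{\ell_K/\ell_1}>1 .$$

With two symmetric signals of accuracy $\rho$, this is $R=\rho/(1-\rho)$. The prior and the signal distributions are fixed throughout.

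The decision-maker (DM) commits to a rule $(g^0,\sigma,d)$ on $N$ memory states. He starts in state $i$ with probability $g_i^0$. After signal $k$ he moves according to the stochastic matrix $\sigma^k$. If the signals end while he is in state $i$, he chooses $H$ with probability $d_i$. The rule may depend on $\eta$, but he has no clock and does not know $T$ in advance. After the sequence $k_1,\dots,k_T$, he therefore chooses $H$ with probability

$$D(k_1,\dots,k_T)=g^0\sigma^{k_1}\cdots\sigma^{k_T}d .$$

An *advocate* sees the rule and all $T$ signals, and presents them in an order of her choosing. She cannot add, remove or alter a signal.

**Definition 1:** The *worst-order error* of a rule is

$$\mathcal E=\pi\,E\big[\max(1-D)\mid H\big]+(1-\pi)\,E\big[\max D\mid L\big],$$

where the maxima are over all rearrangements of the realized signals. Its infimum over $N$-state rules is $\mathcal E^*(\eta,N)$.

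In this definition the whole order is chosen at the outset. We call an advocate *adaptive* if she can also observe the DM's memory state before selecting each signal. Our lower bound needs only the weaker advocate, and our upper bound holds against the stronger one.

### 2.1 Preliminaries

Suppose first that nobody rearranges the signals, and that memory is large enough to overturn the prior:

$$R^{2(N-1)}>\max\Big\{\frac{\pi}{1-\pi},\frac{1-\pi}{\pi}\Big\}.\tag{1}$$

Wilson's Theorem 2, which matches the bound of Hellman and Cover, says that as $\eta\to0$ the smallest error probability converges to

$$\frac{2\sqrt{\pi(1-\pi)}\,R^{N-1}-1}{R^{2(N-1)}-1}.\tag{2}$$

This is of order $R^{-N}$. The rules that achieve it are defenseless against an advocate.

**Theorem 1:** *Fix $N\ge3$ satisfying (1). For each $\eta$, take a rule that is optimal when the signals are not rearranged. Its worst-order error converges to 1 as $\eta\to0$.*

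The advocate simply puts the misleading signals last. Liu and Miao make the analogous observation for a sender who controls stopping. The DM therefore needs a different kind of memory.

## 3 Optimal Memory Rules

**Theorem 2:**

i. *For every $\varepsilon>0$ there is $N_0$ such that, for all $N\ge N_0$ and all $\eta\in(0,1)$,*
$$\mathcal E^*(\eta,N)\ge R^{-(1+\varepsilon)\sqrt{N/2}} .$$

ii. *Along any sequence with $N\to\infty$ and $\eta\to0$,*
$$\log\frac1{\mathcal E^*(\eta,N)}=(1+o(1))\,\min\Big\{\log\frac1\eta,\ \sqrt{\frac N2}\,\log R\Big\}.$$

*Both statements also hold when the advocate is adaptive.*

The first term in the minimum reflects a shortage of evidence, since even a Bayesian errs with probability of order $\eta$. The second reflects a shortage of memory. As in (2), it depends on the signal distributions only through $R$. Comparing it with (2) gives an exchange rate that does not depend on the signals at all.

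**Corollary 1:** *In the limit $\eta\to0$, the number of states needed to match in the worst order the error that $M$ states achieve in random order is $(2+o(1))M^2$ as $M\to\infty$.*

### 3.1 A Rule that Attains the Bound

For $k\in\{1,K\}$, let $\omega_k$ be proportional to $(\mu_k^H\mu_k^L)^{-1/2}$, scaled so that the larger weight is 1. These weights balance the extreme signals:

$$\frac{\omega_K\mu_K^H}{\omega_1\mu_1^H}=\frac{\omega_1\mu_1^L}{\omega_K\mu_K^L}=R .\tag{3}$$

**Definition 2:** Let $\eta\le R^{-\sqrt n}$. The *graded ladder* of depth $n$ has states $-n,\dots,n$. It starts at 0, and chooses $H$ exactly in the positive states. The link between $j-1$ and $j$, and the link between $-(j-1)$ and $-j$, have *depth* $j$ and *attention*

$$r_j=\frac\eta n\,R^{\sqrt n-\sqrt j},\qquad j=1,\dots,n .$$

After signal $K$, the DM crosses the link above him with probability $\omega_K$ times its attention. After signal 1, he crosses the link below him with probability $\omega_1$ times its attention. Otherwise he stays where he is.

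**Theorem 3:** *For every $\varepsilon>0$ there is $n_0$ such that, if $n\ge n_0$ and $\eta\le R^{-\sqrt n}$, the graded ladder errs with probability at most $R^{-(1-\varepsilon)\sqrt n}$. This holds in each state of the world and against every adaptive advocate.*

The following heuristic explains the square root. Let $u=\log(1/\mathcal E)$. A sample of size comparable to $t<1/\eta$ has probability of order $\eta t$, so on such samples the DM can afford an error of only about $\mathcal E/(\eta t)$. He must therefore perform well over $u$ units of log sample size, and $v$ units above the bottom of this range he must fail with probability at most about $e^{-v}$.

In random order, one set of states serves all these sample sizes, because a short stretch of signals is representative of the whole. An advocate can instead begin with everything that favors $H$. The DM must record how much of it there was, and then weigh the opposing evidence against that amount. To do so with failure probability $e^{-v}$ turns out to require $2v/(\log R)^2$ states per unit of log sample size. Integrating over $0\le v\le u$ gives $(u/\log R)^2$ states. As many again are needed in case the advocate begins with the evidence for $L$.

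The idea of recording a large number by taking steps with decreasing probabilities is due to Morris (1978), and Ajtai et al. (2022) use Morris counters against an adversary who sees the memory. Nelson and Yu (2022) determine the number of bits needed for approximate counting up to a constant factor, which determines the number of states up to a power. Theorem 2 requires the number of states up to a factor $1+o(1)$, for a memory that must count in both directions. The main tool for its lower bound is the comparison of Markov passage times introduced by Aldous and Shepp (1987) and O'Cinneide (1991).

## 4 Order Effects and Confirmatory Bias

Wilson's Theorem 4 shows that her optimal rule has order effects. One might suspect that they could be removed at little cost. Call a rule *order-free* if $D$ is unchanged by every rearrangement of the signals. For such a rule, the ordinary error probability equals the worst-order error, so Theorem 2 (i) applies to it.

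**Corollary 2:** *In Wilson's model, with no advocate, every order-free rule with $N$ states errs with probability at least $R^{-(1+o(1))\sqrt{N/2}}$ as $N\to\infty$, uniformly in $\eta$.*

An order-free DM thus needs at least $(2-o(1))M^2$ states to match the limiting performance of Wilson's $M$-state DM. Corollary 2 is only a lower bound. The graded ladder makes it unlikely that the order changes the decision, but it does not make $D$ exactly invariant.

The ladder also gives a different picture of belief perseverance. Wilson's DM responds readily to extreme signals in every interior state, and nearly stops listening at the two ends. On the graded ladder he becomes less responsive with every step away from neutrality. The expected number of consecutive 1-signals needed to bring him from state $j>0$ back to 0 is $\sum_{i\le j}1/(\omega_1r_i)$. As a function of $j$, this grows like $R^{\sqrt j}$, up to a polynomial factor. Opposing evidence is thus more likely to be disregarded the more convinced he is, although supporting evidence is discounted on the same schedule.

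## 5 Known and Unknown Bias

The worst-order criterion may seem pessimistic, since few advocates want the DM to be wrong. Suppose instead that with probability $q_H$ the advocate arranges the signals to maximize $D$, with probability $q_L$ she arranges them to minimize $D$, and otherwise she leaves them alone. Her type is independent of the state and the signals, and the DM does not observe it.

**Theorem 4:**

i. *If $q_H,q_L>0$ are fixed, then the DM's smallest error probability satisfies both parts of Theorem 2.*

ii. *If $q_H=1$, then there is a deterministic rule, independent of $\eta$, whose error probability is $O(\eta)$. With two symmetric signals and $\pi=\frac12$, three states attain the Bayesian payoff exactly, for every $\eta$.*

By part (i), a small chance of each bias is enough to square the memory requirement. In part (ii), the DM demands that each piece of unfavorable evidence be offset in advance by favorable evidence. It takes little memory to check that this has been done, and the advocate can comply only if the evidence as a whole supports her. The device is in the spirit of the best-order streams of Das Sarma, Lipton and Nanongkai (2011), in which a prover arranges the input for a verifier with little memory.

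## 6 Conclusion

When signals are plentiful, the value of a finite memory depends on who orders them. If a known partisan does, a fixed number of states makes the error vanish. If nature does, the error is of order $R^{-N}$. If an advocate of unknown bias does, it is $R^{-(1+o(1))\sqrt{N/2}}$.

These results assume that the DM can commit to his rule, and Theorem 2 identifies the leading term of the log error. We have not characterized the exactly optimal rule for a given $N$, or determined whether an order-free rule can attain the bound in Corollary 2.

## A Appendix

Positive constants $c,C$ may change from line to line. They can depend on the prior, the signal distributions and any fixed auxiliary parameters, but never on $\eta$, $N$ or the rule. The variables $E_j,E_j'$ are independent exponentials with mean 1. A *killed chain* is a continuous-time Markov chain on a finite set whose lifetime is almost surely finite.

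### A.1 Proof of Theorem 1

Wilson's Theorem 3 gives the following properties of optimal rules for small $\eta$. First, $d_1=0$ and $d_N=1$. Second, signal 1 never raises the memory state, and signal $K$ never lowers it. Third, signal 1 lowers every state $i>1$, and signal $K$ raises every state $i<N$, with probability at least $q(\eta)$, where $q(\eta)/\eta\to\infty$.

In state $H$, put all the 1-signals last. From any memory state, the expected number of them needed to reach state 1 is at most $N/q(\eta)=o(1/\eta)$. The number available, multiplied by $\eta$, converges in distribution to a positive random variable. So the DM chooses $L$ with probability tending to 1. State $L$ is symmetric. ■

### A.2 Proof of Theorem 2 (i)

There are five lemmas. Lemma 1 records the integrals that determine the constant. Lemmas 2 and 3 turn an accurate rule into a device for comparing two lengths of time. Lemma 4 bounds the precision of a Markov passage time. Lemma 5, the main step, counts the states that the device needs.

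For $\rho>1$ and $s\in[0,1]$, define

$$\phi_\rho(s)=\frac1{1+(\rho-1)s},\qquad \psi_\rho(s)=\frac1{1-(1-1/\rho)s}.$$

**Lemma 1:** *We have $\phi_\rho\psi_\rho\le1$, and*

$$\int_0^1\psi_\rho=\rho\int_0^1\phi_\rho,\qquad \int_0^1(\phi_\rho+\psi_\rho-2)\frac{ds}s=0,\qquad \int_0^1\log\frac1{\phi_\rho\psi_\rho}\,\frac{ds}s=\frac{(\log\rho)^2}2 .$$

**Proof:** Direct calculation gives $1/(\phi_\rho\psi_\rho)=1+\rho^{-1}(\rho-1)^2s(1-s)$, together with $\int\phi_\rho=\frac{\log\rho}{\rho-1}$ and $\int\psi_\rho=\frac{\rho\log\rho}{\rho-1}$. The second identity follows from $(\phi_\rho-1)/s=-(\rho-1)\phi_\rho$ and $(\psi_\rho-1)/s=(1-1/\rho)\psi_\rho$. The third is Landen's dilogarithm identity. Its left side vanishes at $\rho=1$ and has derivative $\int\phi_\rho-\rho^{-2}\int\psi_\rho=(\log\rho)/\rho$. ■

Fix an $N$-state rule with worst-order error $\mathcal E$. The event $T=0$ shows that

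$$\mathcal E\ge\eta\min\{\pi,1-\pi\}>0.\tag{A1}$$

Put $\nu=\eta/(1-\eta)$. We can generate $T$ by drawing $\theta$ from the exponential distribution with rate $\nu$, and then drawing $T$ from the Poisson distribution with mean $\theta$. Given $S$ and $\theta$, the signal counts are independent Poisson variables with means $\theta\mu_k^S$.

Define vectors $\mu^+,\mu^-$ by

$$R\mu^++\mu^-=\mu^H,\qquad \mu^++R\mu^-=\sqrt{\ell_1\ell_K}\,\mu^L .$$

They are nonnegative, since $(R^2-1)\mu^+=R(\mu^H-\ell_1\mu^L)$ and $(R^2-1)\mu^-=\ell_K\mu^L-\mu^H$.

A *positive block of length $a$* contains independent Poisson numbers of the signals, with means $a\mu_k^+$, in uniformly random order. It acts on the memory through the matrix $e^{aQ^+}$, where $Q^+=\sum_k\mu_k^+(\sigma^k-I)$. Negative blocks and $Q^-$ are defined in the same way. A *pattern* is a sequence of independent blocks. Its *totals* $(a,b)$ are its total positive and negative lengths.

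**Lemma 2:** *Fix $C'$, and let $0<\tau\le C'/\nu$. After any pattern of at most four blocks with totals $(R\tau,\tau)$, the DM chooses $L$ with probability at most $CN^4\mathcal E/(\nu\tau)$. The same bound holds for choosing $H$ after totals $(\tau,R\tau)$.*

**Proof:** Multiply all block lengths by $s$, and let $f(s)$ be the probability of choosing $L$. The scaled pattern has the signal counts of state $H$ given $\theta=s\tau$. Its order is no worse than the worst order, so

$$\pi\int_0^\infty f(s)\,\nu\tau e^{-\nu\tau s}\,ds\le\mathcal E .\tag{A2}$$

To bound $f(1)$ we use shift invariance, as in Borwein and Erdélyi (2006). By the Cayley–Hamilton theorem, the entries of each matrix exponential, as functions of $s$, lie in a shift-invariant space of dimension at most $N$. Hence $f$ lies in a shift-invariant space $\mathcal F$ of analytic functions, of dimension at most $N^4$.

Give $\mathcal F$ the norm of $L^1[0,\frac12]$. By Auerbach's lemma, it has a basis $(f_j)$ of unit vectors whose coordinate functionals have norm 1. At some $s_0\in[0,\frac12]$ we have $\sum_j|f_j(s_0)|\le2N^4$. Therefore $|F(s_0)|\le2N^4\|F\|$ for every $F\in\mathcal F$. Taking $F(s)=f(s+1-s_0)$ gives $f(1)\le2N^4\int_{1/2}^{3/2}f$, and (A2) completes the bound.

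For totals $(\tau,R\tau)$, use state $L$ and $\theta=s\tau\sqrt{\ell_1\ell_K}$. ■

**Lemma 3:** *Fix $R_1>R$, and let $U=1/(C_1N^5\mathcal E)$ for a suitable constant $C_1$. After rescaling $Q^+$ and $Q^-$ by a common factor, and possibly exchanging them, there is a set $V$ of at most $N/2$ states with the following property. For $0<\max\{a,b\}\le U$, the distribution $\alpha_{a,b}=g^0e^{aQ^+}e^{bQ^-}$ satisfies*

$$\alpha_{a,b}(V^c)\le\frac1a\ \text{ if }a\ge R_1b,\qquad \alpha_{a,b}(V)\le\frac1b\ \text{ if }b\ge R_1a .\tag{A3}$$

**Proof:** Consider patterns with one positive and one negative block, in either order, and with $0<\max\{a,b\}\le1/\nu$. Call such a pattern *high* if $a\ge R_1b$, and *low* if $b\ge R_1a$.

Take a high pattern with totals $(a,b)$ and final distribution $\alpha$, and a low pattern with totals $(a',b')$ and final distribution $\alpha'$. Append to both the same two blocks, with totals

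$$\frac{a-Rb}{R^2-1}\,(1,R)+\frac{b'-Ra'}{R^2-1}\,(R,1).$$

The new totals have the forms $(R\tau,\tau)$ and $(\tau',R\tau')$, respectively. Both $\tau$ and $\tau'$ lie between $c\max\{a,b'\}$ and $C\max\{a,b'\}$. From any given memory state, the appended blocks lead to the same distribution of decisions in the two cases. Adding the two bounds of Lemma 2 therefore gives

$$\sum_i\min\{\alpha(i),\alpha'(i)\}\le\frac\delta{\max\{a,b'\}},\qquad \delta\equiv C_1N^4\mathcal E/\nu .$$

Let $V$ consist of the states $i$ with $\alpha(i)>\delta/a$ for some high pattern. Every high pattern then has $\alpha(V^c)\le N\delta/a$. For $i\in V$, the displayed inequality forces $\alpha'(i)\le\delta/b'$ for every low pattern, so $\alpha'(V)\le N\delta/b'$.

Measuring lengths in units of $N\delta$ gives (A3), for both orders of the blocks. If $|V|>N/2$, exchange $Q^+$ with $Q^-$ and $V$ with $V^c$. ■

The next lemma is a version of the comparison of Aldous and Shepp (1987) and O'Cinneide (1991).

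**Lemma 4:** *Let $\zeta_i$ be the lifetime of a killed chain started at $i$. Label its states so that the means $y_i=E\zeta_i$ are nondecreasing, and put $y_0=0$. For every convex Lipschitz function $F$,*

$$EF(\zeta_i)\ge EF\Big(\sum_{j\le i}(y_j-y_{j-1})E_j\Big).$$

**Proof:** By uniform approximation, assume that $F$ is smooth. Put $F_i(t)=EF\big(t+\sum_{j\le i}(y_j-y_{j-1})E_j\big)$, so that $F_0=F$. Integration by parts in $E_i$ gives $F_i-F_{i-1}=(y_i-y_{i-1})F_i'$. By convexity, $F_i'(t)$ is nondecreasing in $i$. Hence

$$F_j-F_i\ge(y_j-y_i)F_i'\qquad\text{for all }j\ge0,\ i\ge1 .$$

Let $q_{ij}$ be the transition rates, with $0$ denoting death. The means satisfy $\sum_{j\ne i}q_{ij}(y_j-y_i)=-1$. It follows that $F_i'+\sum_{j\ne i}q_{ij}(F_j-F_i)\ge0$. So if $X$ is the chain, then $F_{X_t}(t)$, stopped at death, is a submartingale. It is bounded in absolute value by an affine function of the integrable lifetime. Thus $F_i(0)\le EF(\zeta_i)$. ■

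**Lemma 5:** *Fix $R_1>1$ and $C_0$, and write $u=\log U$. If (A3) holds on a state space of size $N\le C_0u^2$, then*

$$|V|\ge(1-o(1))\Big(\frac u{\log R_1}\Big)^2,$$

*where $o(1)\to0$ as $U\to\infty$, uniformly over the generators, the initial distribution and $V$.*

**Proof:** Fix $R_1<R_2<R_3$ and a small $\varepsilon>0$ with $1/\varepsilon$ an integer. Put $W=U^\varepsilon$ and $\alpha_a=\alpha_{a,0}$, and take $U$ large.

The proof has three claims. The first measures how much negative evidence is needed to undo a state. The second measures how much positive evidence has accumulated when that state is occupied. The third puts the two measurements on a common ladder.

**Claim 1:** *There are sets $V_1\subset V_0\subset V$ and a killed chain on $V_0$, with lifetimes $Z_i$, such that for $1\le a\le U/u^2$,*

$$\alpha_a(V_1^c)\le C\,(1/a+u^2a/U),\tag{A4}$$

$$\alpha_a(i)\,E\big[(Z_i-R_1a)^++(a-R_1Z_i)^+\big]\le Cu\qquad(i\in V_1).\tag{A5}$$

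*Moreover, $EZ_i\le U$ for $i\in V_1$.*

**Proof:** Run a chain $X$ with generator $Q^-$. Let $\xi$ be an independent exponential time with rate $\kappa=u^2/U$. Let $Z$ be the time spent in $V$ before $\xi$, and let $\Omega=\{X_\xi\notin V\}$. Define

$$V_0=\{i\in V:\Pr\nolimits_i(\Omega)>0\},\qquad V_1=\{i\in V:\Pr\nolimits_i(\Omega)\ge\tfrac12\}.$$

Kill $X$ at $\xi$, condition on $\Omega$, and erase the time spent outside $V$. Conditioning is a Doob transform and erasing is a time change, so the result is a killed chain on $V_0$. Its lifetime $Z_i$ has the law of $Z$ given $X_0=i$ and $\Omega$. For $i\in V_1$, we have $EZ_i\le2/\kappa\le U$.

Now let $X_0$ have distribution $\alpha_a$. The second part of (A3) gives

$$\Pr(\Omega^c)\le\kappa R_1a+1/a+e^{-u^2}.$$

Since $\alpha_a(V\setminus V_1)\le2\Pr(\Omega^c)$ and $\alpha_a(V^c)\le1/a$, this proves (A4). The second part of (A3) also gives

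$$E(Z-R_1a)^+\le\int_{R_1a}^\infty e^{-\kappa b}\alpha_{a,b}(V)\,db\le u+e^{-u^2}/\kappa\le u+1 .$$

Let $Y$ be the time that the unkilled chain spends outside $V$ before $a/R_1$. The first part of (A3) gives $EY\le1$. If $\xi\ge a/R_1$, then $a/R_1-Z\le Y$. Also, $\Pr(\Omega,\ \xi<a/R_1)\le\kappa EY$. Therefore

$$E\big[(a/R_1-Z)^+;\,\Omega\big]\le1+\kappa a\le2 .$$

Restrict both expectations to $\{X_0=i\}\cap\Omega$, which has probability at least $\alpha_a(i)/2$ for $i\in V_1$. This proves (A5). ■

Now fix a scale $x$ with $W^3\le x\le U/W^3$. The chain in Claim 1 does not depend on $x$.

**Claim 2:** *There is a killed chain on a nonempty set $G\subset V_1$ whose lifetimes $A_i$ satisfy $Wx/12\le\max_{i\in G}EA_i\le W^3x$. Taking $A_i$ independent of $Z_i$, we have*

$$E\big[(Z_i-R_2(A_i+x))^++(A_i+x-R_2Z_i)^+\big]\le W^2\qquad(i\in G).\tag{A6}$$

**Proof:** Let $\Delta=x/u^2$. Start a chain with distribution $\alpha_x$, apply the matrix $e^{\Delta Q^+}$ at rate $1/\Delta$, and kill the chain at rate $1/(Wx)$. The probability that it is alive and at $i$ at time $t$ is

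$$\beta_t(i)=e^{-t/(Wx)}\,E\,\alpha_{\hat a_t}(i),\qquad \hat a_t=x+\Delta\cdot\mathrm{Poisson}(t/\Delta).$$

By the Chernoff bound, $\hat a_t/(t+x)$ lies in $[R_1/R_2,R_2/R_1]$, except with probability at most $2e^{-cu^2}$. For $i\in V_1$, put

$$\Psi_i(t)=E\big[(Z_i-R_2(t+x))^++(t+x-R_2Z_i)^+\big]\le2U+t .$$

For $t\le u^2Wx$, outside the exceptional event, we have $1\le\hat a_t\le U/u^2$. Then (A4) applies, and (A5) gives $\alpha_{\hat a_t}(i)\Psi_i(t)\le Cu$. The exceptional event and the times $t>u^2Wx$ contribute $O(U^2e^{-cu^2})=o(1)$ to each of the following integrals. Hence

$$\int_0^\infty\beta_t(i)\Psi_i(t)\,dt\le CuWx\qquad(i\in V_1),\tag{A7}$$

$$\int_0^\infty\beta_t(V_1^c)\,dt\le CWx\Big(\frac1x+\frac{u^4Wx}U\Big)\le\frac{Cu^4x}W=o(\Delta/N).\tag{A8}$$

Next we remove rarely used states. As long as some remaining state has expected occupation time below $\Delta/(10N)$, delete one such state, kill the chain whenever it starts in or enters that state, and recompute the occupation times. Let $G$ be the set that remains. Occupation times only decrease, so (A8) implies $G\subset V_1$.

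Every visit to a state lasts at least $\Delta/2$ in expectation. So at the moment a state is deleted, its probability of being visited is at most $1/(5N)$. All the deletions together therefore shorten the lifetime with probability at most $1/5$. The final lifetime $\zeta$ satisfies $E\zeta\le Wx$ and $\Pr\{\zeta>Wx\}\ge e^{-1}-\frac15>\frac16$.

Let $\beta^G_t\le\beta_t$ be the occupation probabilities of the final chain, and let $q_{ij}$ be its transition rates. For $i\in G$, put $w_i=\int_0^\infty\beta_t^G(i)\,dt\ge\Delta/(10N)$. Its time reversal is the killed chain on $G$ that moves from $i$ to $j$ at rate $w_jq_{ji}/w_i$ and dies at rate $\beta^G_0(i)/w_i$. The lifetime $A_i$ of this reversed chain has density $\beta_t^G(i)/w_i$.

By (A7), $E\Psi_i(A_i)\le CuWx/w_i\le Cu^5W\le W^2$, which is (A6). Also $EA_i\le(Wx)^2/w_i\le W^3x$. Finally, $\sum_iw_i=E\zeta\le Wx$, while $\sum_iw_iEA_i=E\zeta^2/2\ge(Wx)^2/12$. So some $EA_i$ is at least $Wx/12$. ■

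List the states of $V_0$ in order of increasing $EZ_i$. Write these means as $b_1\le\dots\le b_n$, and put $b_0=0$.

**Claim 3:** *There are numbers $0=a_0\le a_1\le\dots\le a_n$, with $a_n\ge Wx/12$ and $a_r\le R_2b_r$ for all $r$, such that the sums*

$$\bar A_r=\sum_{j\le r}(a_j-a_{j-1})E_j,\qquad \bar Z_r=\sum_{j\le r}(b_j-b_{j-1})E_j'$$

*satisfy, whenever $a_{r-1}<a_n$,*

$$E(\bar A_r-R_2\bar Z_r)^+\le W^2,\qquad E(\bar Z_r-R_2\bar A_r-2R_2x)^+\le2W^5 .\tag{A9}$$

**Proof:** Make a second list, of the states of $G$ in order of increasing $EA_i$. Write these means as $v_1\le\dots\le v_{|G|}$, and put $v_0=0$. Let $m(r)$ be the number of members of $G$ among the first $r$ states of the first list, and define $a_r=v_{m(r)}$. Then $a_n=v_{|G|}\ge Wx/12$. Moreover, $\bar A_r$ has the law of the comparison sum in Lemma 4 for position $m(r)$ of the second list.

Each term in (A6) is convex in $A_i$ and in $Z_i$. By Lemma 4 and independence, (A6) remains true when both variables are replaced by their comparison sums. These sums increase with the position in the relevant list.

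Suppose $m(r)\ge1$. There are $m(r)$ members of $G$ in positions at most $r$ of the first list, and $|G|-m(r)+1$ in positions at least $m(r)$ of the second. Some state $i$ belongs to both groups. The second term of (A6) for this state gives the first inequality in (A9). Jensen's inequality and $W^2\le x$ also give

$$a_r\le EA_i\le R_2EZ_i\le R_2b_r .$$

Both conclusions are trivial if $m(r)=0$.

Now suppose $a_{r-1}<a_n$, so that $m(r-1)<|G|$. The same counting gives a member of $G$ in a position at least $r$ of the first list, and at most $m(r-1)+1\le m(r)+1$ of the second. The comparison sum for its $A_i$ is stochastically smaller than $\bar A_r+W^3xE_0$. The first term of (A6) gives

$$E\big(\bar Z_r-R_2\bar A_r-R_2W^3xE_0-R_2x\big)^+\le W^2 .$$

Restrict to the independent event $E_0\le W^{-3}$, whose probability is at least $W^{-3}/2$. This gives the second inequality in (A9). ■

We now show that (A9) requires many states. Put $z_j=a_j+b_j$. For $t\in[u^2x,\,Wx/12]$, let $r$ be the first index with $z_r\ge t$. Then $a_{r-1}<t\le a_n$, so (A9) applies.

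Write $\phi=\phi_{R_3}$, $\psi=\psi_{R_3}$ and $s_j=\min\{z_j/t,1\}$. The function $\psi-R_2\phi$ is increasing, and it is positive at 1. Hence

$$\sum_{j\le r}(z_j-z_{j-1})\big(\psi(s_j)-R_2\phi(s_j)\big)\ge t\int_0^1(\psi-R_2\phi)\equiv2c_1t,\tag{A10}$$

where $c_1>0$ by Lemma 1, since $R_3>R_2$.

Consider two changes of measure, each keeping the variables independent and exponential. The first gives $E_j$ mean $\phi(s_j)$ and $E_j'$ mean $\psi(s_j)$, for $j\le r$. The second exchanges these means. The left side of (A10) is the mean of $\bar Z_r-R_2\bar A_r$ under the first measure, plus the mean of $\bar A_r-R_2\bar Z_r$ under the second.

One of these two means is at least $c_1t$. Call the corresponding variable $\Xi$ and the corresponding measure $\tilde P$. A linear combination of independent exponentials is log-concave, and a log-concave variable is at least as large as its mean with probability at least $1/e$ (Lovász and Vempala, 2007). So $\tilde P\{\Xi\ge c_1t\}\ge1/e$.

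Let $P$ be the original measure. In either case, the mean of $\log(d\tilde P/dP)$ under $\tilde P$ is

$$J(t)=\sum_{j\le r}\chi(s_j),\qquad \chi=(\phi-1-\log\phi)+(\psi-1-\log\psi)\ge0 .$$

Its variance is $\sum_{j\le r}[(\phi(s_j)-1)^2+(\psi(s_j)-1)^2]$. This is at most $CJ(t)$, because $\phi$ and $\psi$ take values in $[1/R_3,R_3]$. By Chebyshev's inequality, $\log(d\tilde P/dP)\le J(t)+C\sqrt{J(t)}$ with $\tilde P$-probability at least $0.9$. Therefore

$$P\{\Xi\ge c_1t\}\ge\tfrac14\exp\big(-J(t)-C\sqrt{J(t)}\big).$$

On the other hand, (A9) and Markov's inequality bound this probability by $W^5/x$, since $t\ge u^2x$. As $\log x\le u$, we conclude that for large $U$,

$$J(t)\ge\log x-6\varepsilon u\qquad\text{for all }t\in[u^2x,\,Wx/12].\tag{A11}$$

It remains to count the contributions to $J(t)$. The index $r$ contributes $\chi(1)$. An index with $b_j<x$ has $s_j\le(1+R_2)/u^2$. Since $\chi(s)\le Cs$ and $n\le C_0u^2$, all such indices together contribute at most a constant. Every other contributing index has $z_j<t$ and $x\le b_j<Wx$.

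Let $n(x)$ be the number of indices with $x\le b_j<Wx$. By Lemma 1, each of them satisfies

$$\int_{z_j}^\infty\chi(z_j/t)\,\frac{dt}t=\int_0^1\chi(s)\,\frac{ds}s=\frac{(\log R_3)^2}2 .$$

Take $x=W^l$ for an integer $l$ with $7\le l\le1/\varepsilon-3$. Integrating (A11) against $dt/t$ gives

$$n(W^l)\,\frac{(\log R_3)^2}2\ge(1-o(1))(l-6)\,\varepsilon^2u^2 .$$

The numbers $b_j$ do not depend on $x$, so different values of $l$ count disjoint sets of states. Summing over $l$ yields

$$|V|\ge(1-o(1))(1-9\varepsilon)^2\Big(\frac u{\log R_3}\Big)^2 .$$

Since $\varepsilon$ and $R_3-R_1$ can be arbitrarily small, Lemma 5 follows. ■

**Proof of Theorem 2 (i):** If the statement fails, there are rules with $N\to\infty$, and arbitrary values of $\eta$, such that $\log(1/\mathcal E)\ge(1+\varepsilon)\sqrt{N/2}\,\log R$. Choose $R_1>R$ with $\log R_1<(1+\varepsilon)\log R$. Lemma 3 gives (A3), with

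$$u\ge(1+\varepsilon-o(1))\sqrt{N/2}\,\log R .$$

In particular $N\le C_0u^2$ for a fixed $C_0$. Lemma 5 then gives $|V|>N/2$ for large $N$, contradicting Lemma 3. An adaptive advocate can only increase the error. ■

### A.3 Proofs of Theorems 3 and 2 (ii)

We bound the probability of ending in a nonnegative state when $S=L$. By (3), the argument for $S=H$ is symmetric. Fix an adaptive advocate, let $X_t$ be the memory state, and put $Y=\max_{t\le T}|X_t|$.

First consider $Y=n$. The DM must then cross each of the last $m=\lfloor\sqrt n\rfloor$ links on one side, and these have attention at most $q=R\eta/n$. Given the signals, the number of crossings of such links is stochastically dominated by a $\mathrm{Binomial}(T,q)$ variable. Since $T$ is geometric,

$$\Pr\{Y=n\}\le\Big(\frac{(1-\eta)q}{\eta+(1-\eta)q}\Big)^m\le(R/n)^m .\tag{A12}$$

Next fix $y\in\{0,\dots,n-1\}$ and $\rho\in(1,R)$. Put $\lambda=(1-1/\rho)r_{y+1}$, and $s_j=r_{y+1}/r_j$ for $j\le y$. Define two positive increasing functions on $\{-y,\dots,y\}$, both equal to 1 at 0. Going up a link of depth $j$, the *steep* function is multiplied by $1/\phi_\rho(s_j)=1+\rho\lambda/r_j$. The *flat* function is multiplied by $\psi_\rho(s_j)=1/(1-\lambda/r_j)$. By Lemma 1, the first factor is at least the second.

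Let $f$ be a positive multiple of either function, extended by zero outside $\{-y,\dots,y\}$. Signal $K$ multiplies the expected value of $f(X)$ by at most $1+\omega_K\rho\lambda$. Signal 1 multiplies it by at most $1-\omega_1\lambda$; at the state $-y$ this holds because $r_{y+1}\ge\lambda$.

Let $B_t$ be $\omega_1$ times the number of 1-signals presented so far, minus $\rho\omega_K$ times the number of $K$-signals. Conditional on the collection of signals, the process

$$f(X_t)\,e^{\lambda B_t},$$

set to zero permanently once $|X_t|>y$, is a supermartingale. It remains one if, at a stopping time, we switch from one function to the other, rescaling so that the current value is unchanged. Define

$$\Gamma_y=\prod_{j\le y}\frac1{\phi_\rho(s_j)\psi_\rho(s_j)} .$$

Start with the steep function, and switch to the flat one on first reaching $y$. The new function is at least $\Gamma_y$ on $\{0,\dots,y\}$. The same is true if we start with the flat function, and switch to the steep one on first reaching $-y$. The final value $B_T$ does not depend on the order. These two supermartingales therefore give

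$$\Pr\{Y=y,\ X_T\ge0\mid\text{signals}\}\le2\,\Gamma_y^{-1}e^{-\lambda B_T}.\tag{A13}$$

In the original random order, $B_T$ is a sum of $T$ independent, identically distributed, bounded terms. Their mean is positive, by (3) and $\rho<R$. The assumption on $\eta$ gives $\lambda\le1/n$. So for large $n$,

$$Ee^{-\lambda B_T}\le\sum_{t\ge0}\eta(1-c\lambda)^t=\frac\eta{c\lambda}\le Cn\,R^{\sqrt{y+1}-\sqrt n}.\tag{A14}$$

To estimate $\Gamma_y$, note that $\log(1/s_j)=(\sqrt{y+1}-\sqrt j)\log R$. On any bounded interval, these points have spacing $(1+o(1))(\log R)/(2\sqrt y)$ as $y\to\infty$. All terms of $\log\Gamma_y$ are nonnegative, so Riemann sums and Lemma 1 give

$$\liminf_{y\to\infty}\frac{\log\Gamma_y}{\sqrt y}\ge\frac2{\log R}\cdot\frac{(\log\rho)^2}2 .$$

For $\rho$ close enough to $R$, it follows that $\Gamma_y\ge cR^{(1-\varepsilon/2)\sqrt{y+1}}$ for all $y\ge0$. Summing (A13) over $y$, and using (A12) and (A14), bounds the error by

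$$(R/n)^{\lfloor\sqrt n\rfloor}+Cn^2R^{-(1-\varepsilon/2)\sqrt n}.$$

This is at most $R^{-(1-\varepsilon)\sqrt n}$ for large $n$, which proves Theorem 3.

For Theorem 2 (ii), use the graded ladder with the largest $n$ such that $2n+1\le N$ and $R^{\sqrt n}\le1/\eta$. Then $\sqrt n\log R$ is asymptotic to the minimum in the statement, and Theorem 3 gives the upper bound on the error. The lower bound follows from part (i) and (A1). ■

### A.4 Proof of Theorem 4

For part (i), the error of any rule is at most its worst-order error $\mathcal E$. In each state of the world, the advocate favors the wrong decision with probability at least $\min\{q_H,q_L\}$, and she then selects a worst order. So the error is at least $\min\{q_H,q_L\}\,\mathcal E$. A fixed factor does not affect either part of Theorem 2.

For part (ii), choose positive integers $p,q$ with

$$\mu_K^L/\mu_1^L<p/q<\mu_K^H/\mu_1^H .$$

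The DM keeps a balance in $\{0,\dots,p+q-1\}$, starting at 0, and has one further, absorbing state. Signal $K$ adds $q$ to the balance, up to the cap. Signal 1 subtracts $p$ if the balance is at least $p$, and otherwise sends him to the absorbing state. Other signals are ignored. He chooses $L$ exactly in the absorbing state.

Let $n_K$ and $n_1$ be the counts of the extreme signals. If $qn_K<pn_1$, absorption is unavoidable. If $qn_K\ge pn_1$, the advocate can avoid it. While any 1-signals remain, she presents one whenever the balance is at least $p$, and presents a $K$-signal otherwise. No credit is lost to the cap during this stage, so a $K$-signal is always available when she needs one.

The DM therefore chooses $H$ exactly when $qn_K\ge pn_1$. By Hoeffding's inequality, his error given $T=t$ is at most $e^{-ct}$. His total error is at most $\eta/(1-e^{-c})$.

With two symmetric signals, take $p=q=1$. The rule then has three states and implements majority rule, which is a Bayesian decision when $\pi=\frac12$. ■
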